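\documentclass[aps,pra,onecolumn,notitlepage,nofootinbib]{revtex4-2}
\usepackage{amsmath,amssymb,amsthm,bbm,booktabs,braket,hyperref}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\id}{\mathbbm{1}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\mE}{\mathcal{E}}
\newcommand{\mH}{\mathcal{H}}

\begin{document}

\title{Randomized probes and local measurements for noisy multi-parameter quantum metrology}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized measurements recover a constant fraction of the quantum Fisher information matrix (QFIM) of any pure state. The state of $N$ noisy sensors can have exponentially large rank, and then no measurement need do so. We show that this obstruction disappears when the randomization is moved to the probe. Take any $N$ independent sensors of bounded dimension, with arbitrary noise and arbitrarily many parameters, and any strategy that queries them, adaptive or not. There is a protocol with a random probe and a product measurement whose classical Fisher information matrix is at least a constant times the QFIM of that strategy. The constant does not depend on $N$, on the number of parameters, or on the channels. The probes are product states and conditionally squeezed states of one logical qubit per sensor. It follows that a semidefinite program of size polynomial in $N$ gives the optimal weighted mean squared error up to a constant. Against parallel strategies, the constant can be made to depend only on the Kraus rank of a single sensor. For noiseless dynamics with arbitrary interactions, measuring all qubits in the $Z$ basis or all in the $X$ basis retains $1/12$ of the QFIM.
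\end{abstract}

\maketitle

\begin{table}[h]
\centering
\begin{tabular}{l l l l}
\toprule
Dynamics & Benchmark & Overhead $\kappa$ in $I\succeq J/\kappa$ & Ancilla dimension per sensor\\
\midrule
Unitary, any interactions & Any probe & $12$ (Theorem~\ref{thm:unitary}) & No ancilla\\
Noisy sensors & Any strategy & $54d^2(d^2+8r)$ (Theorem~\ref{thm:main}) & $2d$\\
Noisy sensors & Any parallel strategy & $2736\,r^4$ (Theorem~\ref{thm:rank}) & $\max\{2d,d^2\}$\\
Noisy qubits, probe kept fixed & That probe & Can be $\geq N/4$ (Sec.~\ref{sec:limits}) & Any POVM allowed\\
\bottomrule
\end{tabular}
\caption{Overview of the results. Here $d$ and $r$ bound the input dimension and the Kraus rank of one sensor. The first three rows use product measurements and hold for any number of sensors and parameters.}
\label{tab:summary}
\end{table}

\section{Introduction}

Field imaging, gradiometry and clock comparison use many sensors to estimate many parameters~\cite{proctor,eldredge}. The quantum Fisher information matrix (QFIM) $J$ bounds the precision available in such a task. What an experiment delivers is the classical Fisher information matrix (CFIM) $I$ of its measurement. The two can be far apart, because different parameters may call for incompatible measurements~\cite{gillmassar}. For one noiseless parameter the picture is simple: Giovannetti, Lloyd and Maccone showed that entanglement is useful in the probe and unnecessary in the measurement~\cite{glm}. We ask whether a similar principle holds for many parameters under noise.

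Zhou and Chen~\cite{zhouchen} gave a useful way to pose such questions. They called a measurement near-optimal if $I\succeq cJ$ for a constant $c$, which guarantees good performance for all cost matrices at once. They proved that $3$-design measurements are near-optimal for pure states and for approximately low-rank, well-conditioned states. They left open general mixed states, measurements that act on each site separately, and channel estimation with optimized probes. Mao \emph{et al.}~\cite{mao} later showed that adaptive single-qubit measurements achieve $I\succeq J/(4n)$ on every pure $n$-qubit state.

These three open questions meet in a network of noisy sensors. Constant noise on each of $N$ sensors typically gives an output of exponential rank, so the low-rank guarantees do not apply. The sensors may be far apart, so the measurement should be local. The probe and the controls must also be designed, and the known general programs for doing so have size exponential in $N$~\cite{hayashiouyang,li,tanggara}.

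Here we address the three questions together by randomizing the probe (Table~\ref{tab:summary}). Our main result, Theorem~\ref{thm:main}, says that the QFIM of \emph{any} strategy can be attained, up to a size-independent factor, by a parallel protocol with a product measurement. The sensors may all be different, each is used once, and the number of parameters may grow with $N$. Thus measurement incompatibility, entangled readout and adaptive control together account for only a constant factor in networks of bounded local dimension. The proof gives a polynomial-size semidefinite program for the optimal error up to a constant (Corollary~\ref{cor:sdp}), and an explicit protocol. Theorem~\ref{thm:rank} removes the dependence on the local dimension when the benchmark is parallel. Theorem~\ref{thm:unitary} treats noiseless interacting systems. There, the freedom to modify the probe replaces the overhead $4n$ of Ref.~\cite{mao} by $12$, with two fixed product bases.

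\section{Informal Overview}

Consider first a noiseless signal and a measurement in the computational basis. The probability of outcome $x$ responds only to the part of the amplitude's derivative that is in phase with the amplitude. Suppose we multiply every amplitude of the probe at random by $1$ or $i$. Then each outcome looks at a random quadrature. Half of every coherence of the probe survives, and so does a constant fraction of its sensitivity. Only the diagonal part of the generator stays invisible, and random Greenberger--Horne--Zeilinger (GHZ) states detect that part.

Next consider $N$ qubits in the state $\ket{+}^{\otimes N}$, each rotated about $Z$, dephased, and measured in $Y$. Choose unit vectors $f_1,\ldots,f_N\in\bR^M$. Before the signal acts, measure the vector $\sum_jY_jf_j$ with Gaussian noise of unit variance. This produces a random probe labelled by the result $z$. It shortens each spin only by the factor $e^{-1/2}$, whatever $N$ and $M$ are. Yet for every $\chi\in\bR^M$, the record predicts $\sum_j\langle f_j,\chi\rangle Y_j$ with variance $|\chi|^2$. So any pattern of correlations $\langle f_j,f_{j'}\rangle$ can be turned into squeezing, in all directions at once. Dephasing only adds independent noise to the final outcomes.

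The main step is to show that this example is universal. We bound the QFIM of an arbitrary strategy by a quadratic form that sees only one-sensor states and two-sensor correlations. The form is a minimum over purifications of the noise. Its stationarity conditions single out at most $d^2$ operators on each sensor, and say how much each of them leaks to the environment. Each operator defines a logical qubit that behaves like the dephased qubit above. Squeezing these logical qubits recovers the bound, up to a remainder that product probes supply. Incompatibility then has to be handled on only one sensor at a time.

\section{Preliminaries}

\subsection{Multi-parameter estimation with sensor networks}

All Hilbert spaces are finite dimensional. We study local estimation of $\theta\in\bR^m$ at an interior point, taken to be $\theta=0$. We write $\partial_v$ for the derivative at $0$ along $v\in\bR^m$, and treat matrices as quadratic forms. The CFIM of a distribution $p$ is $I(v)=\sum_{x:p_x>0}(\partial_vp_x)^2/p_x$. The QFIM of a state $\omega$ is $J(v)=\Tr(\omega L^2)$, where $\partial_v\omega=(L\omega+\omega L)/2$. Every measurement has $I\preceq J$. For a cost matrix $W\succeq0$, the smallest weighted mean squared error (WMSE) of a locally unbiased estimator is $\Tr(WI^{-1})$. By Cauchy--Schwarz, every statistic $T$ satisfies
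\begin{equation}\label{eq:cr}
(\partial_v\bE T)^2\le I(v)\,\bE T^2 .
\end{equation}

A \emph{network} consists of $N$ differentiable families of channels $\mE_{j,\theta}$, called sensors. Sensor $j$ has input space $\mH_j$ of dimension $d_j\le d$, and Kraus rank at most $r$ at $\theta=0$. Let $V_j$ be a minimal Stinespring isometry of $\mE_{j,0}$, with environment $E_j$. Identity factors in tensor products are omitted. A \emph{lift} of the direction $v$ at sensor $j$ is an operator $D_j$ such that
\begin{equation}\label{eq:lift}
\partial_v\mE_j(B)=\Tr_{E_j}\big(D_jBV_j^\dagger+V_jBD_j^\dagger\big)\quad\text{for all }B.
\end{equation}
Its \emph{generator} $\beta_j=iV_j^\dagger D_j$ is Hermitian, by trace preservation. Lifts exist and can be chosen linearly in $v$. All lifts of $v$ arise from any one of them by
\begin{equation}\label{eq:gauge}
D_j\mapsto D_j-ih_jV_j,\qquad \beta_j\mapsto\beta_j+V_j^\dagger h_jV_j,
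\end{equation}
with $h_j$ Hermitian on $E_j$. If sensor $j$ alone is probed with a purification of a full-rank state $\rho$, its output has
\begin{equation}\label{eq:single}
J(v)=4\min_{D_j}\|D_j\sqrt\rho\|_2^2 .
\end{equation}
These facts are standard~\cite{fujiwara,escher}, and we recall their proofs in Appx.~\ref{app:lifts}.

A \emph{strategy} is a $\theta$-independent, completely positive map on the tensor product of the $N$ Choi operators that returns a state whenever all its inputs are channels. This covers entangled probes, sequential schemes with unlimited memory and error correction, and indefinite causal order~\cite{combs,ocb}. Its QFIM is that of the returned state. A strategy is \emph{parallel} if it applies $\bigotimes_j\mE_{j,\theta}$ to one probe, which may be entangled with an ancilla of any size.

\subsection{Previous Results}

\subsubsection{Measurements on a given state}

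Theorem~1 of Ref.~\cite{zhouchen} states that a $3$-design measurement has $I\succeq J/4$ on every pure-state model. Adaptive single-site measurements attain $J$ for one parameter of a pure state~\cite{zzj}. They attain $J/(4n)$ for any number of parameters~\cite{mao}, through the certification scheme of Ref.~\cite{gho}. For mixed states in dimension $D$, the Gill--Massar bound $\Tr(J^{-1}I)\le D-1$~\cite{gillmassar} rules out any constant fraction in general. Collective measurements on many copies restore a constant asymptotically~\cite{zhoupur}. In our setting, they would store the output of the whole network over many runs.

\subsubsection{Channel estimation}

For one parameter and $N$ identical channels, Zhou and Jiang~\cite{zhoujiang} showed that the purification bounds of Refs.~\cite{fujiwara,escher,elusive} are attained as $N\to\infty$. They reduce the channel to a dephased logical qubit and use GHZ or spin-squeezed states. This is the closest precursor of our construction. The asymptotic bounds extend to adaptive~\cite{kurdzialek} and causally indefinite~\cite{wei} strategies. For several parameters there are general bounds~\cite{albarelli}, and optimal codes when Heisenberg scaling is possible under Markovian noise~\cite{gorecki}. Local measurements are known to perform well in particular multi-parameter models~\cite{ballester,gessner,pezze}. We know of no earlier attainability result for general noise that is uniform in both the number of sensors and the number of parameters.

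\subsection{Definition of Local Protocols}

\begin{definition}[Local protocol]
A local protocol draws and records a classical label, and prepares a label-dependent state on $\bigotimes_j(\mH_j\otimes\mathcal A_j)$, where $\mathcal A_j$ is a noiseless ancilla. It applies all sensors once, in parallel. It then measures output $j$ together with $\mathcal A_j$, using a POVM that depends only on $j$ and the label.
\end{definition}

The ancillas in our theorems have size independent of $N$. This matters, because unlimited shared entanglement would let product measurements simulate entangled ones~\cite{beigi}.

The CFIM of a random choice among protocols is the average of their CFIMs. This gives the \emph{mixing rule}: if $J\preceq\sum_ac_aI_a$ with $c_a>0$, then running protocol $a$ with probability proportional to $c_a$ gives $J\preceq(\sum_ac_a)I$.

\section{Noiseless dynamics}

We begin with one unitary acting jointly on $n$ qudits. No locality is assumed.

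\begin{theorem}\label{thm:unitary}
Let $U_\theta$ be a differentiable family of unitaries on $n$ qudits. Let $J$ be the QFIM obtained from any probe, possibly entangled with an ancilla. There is an ancilla-free protocol with a random probe and nonadaptive single-qudit projective measurements such that
\begin{equation}
I\succeq J/12 .
\end{equation}
For qubits, each run measures either all qubits in $Z$ or all qubits in $X$.
\end{theorem}

\begin{proof}
Write $\partial_vU_\theta=-iAU_0$. We specify each probe by its image under $U_0$. If $\rho_*$ is the reduced state of the given probe on the $n$ qudits, then $J(v)\le4\Var_{\rho_*}(A)$. Let $\rho$ be the mixture of $\rho_*$, with weight $0.98$, and the maximally mixed state. Concavity gives $\Var_{\rho_*}(A)\le\Var_\rho(A)/0.98$. Applying $\sqrt\rho$ to a generic orthonormal basis decomposes $\rho$ into pure states $\psi$ whose amplitudes $\psi_x$ in the computational basis are all nonzero. Split $A=A_{\rm d}+A_{\rm o}$ into its diagonal and off-diagonal parts in this basis.

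In the first protocol, draw $\psi$ from this ensemble and prepare $\psi'_x=\mu_x\psi_x$, with $\mu_x\in\{1,i\}$ uniform and independent. Measure in the computational basis. Then
\begin{equation}
\frac{(\partial_vp_x)^2}{p_x}=4\big(\Im[\bar\mu_x\zeta_x]\big)^2,\qquad \zeta_x=\frac{\bar\psi_x}{|\psi_x|}(A_{\rm o}\psi')_x .
\end{equation}
Since $\zeta_x$ does not involve $\mu_x$, the average of this term over $\mu_x$ is $2|\zeta_x|^2$. Also $\bE[\mu_x\bar\mu_y]=1/2$ for $x\ne y$, so $\bE\ket{\psi'}\!\bra{\psi'}=(\rho+\diag\rho)/2$. Hence
\begin{equation}
I_Z(v)=2\,\bE\|A_{\rm o}\psi'\|^2\ge\Tr(\rho A_{\rm o}^2).
\end{equation}

In the second protocol, draw $x,y$ independently from the distribution $\diag\rho$. If $x=y$, discard the run. Otherwise prepare $\phi=(\ket x+i\ket y)/\sqrt2$. On each qudit with $x_j\ne y_j$, measure the operator that swaps $\ket{x_j}$ and $\ket{y_j}$ and fixes the other basis states. For qubits this operator is $X$. The product $O$ of these operators has $O^2=\id$ and
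$\partial_v\langle O\rangle=2\Re\langle O\phi,-iA\phi\rangle=A_{yy}-A_{xx}$.
By Eq.~(\ref{eq:cr}),
\begin{equation}
I_X(v)\ge\bE(A_{xx}-A_{yy})^2=2\Var_\rho(A_{\rm d}).
\end{equation}

The triangle and Cauchy--Schwarz inequalities now give
\begin{equation}
\Var_\rho(A)\le\Big(\sqrt{I_Z(v)}+\sqrt{I_X(v)/2}\Big)^2\le\Big(1+\frac1{\sqrt2}\Big)\Big(I_Z(v)+\frac{I_X(v)}{\sqrt2}\Big).
\end{equation}
As $(1+1/\sqrt2)^2/0.98<3$, the mixing rule yields a protocol with
\begin{equation}\label{eq:var}
\Var_{\rho_*}(A)\le3I(v)\quad\text{for all }v. \qedhere
\end{equation}
\end{proof}

The proof uses only three-wise independence of the $\mu_x$. For qubits, the randomization can therefore be a single Clifford rotation $\exp(\pm i\frac\pi4Z^{s_1}\otimes\cdots\otimes Z^{s_n})$, with the sign and $s\in\{0,1\}^n$ uniformly random.

\section{Noisy sensor networks}

We now turn to the main result.

\begin{theorem}\label{thm:main}
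Consider any network of sensors with input dimension at most $d$ and Kraus rank at most $r$. For every strategy, with QFIM $J$, there is a local protocol with $\dim\mathcal A_j\le2d$ such that
\begin{equation}
I\succeq\frac{J}{54d^2(d^2+8r)} .
\end{equation}
\end{theorem}

For channels from a qudit to a qudit, $r\le d^2$ and the overhead is $O(d^4)$. For qubit channels it is a universal constant. No condition number or noise strength enters. The protocol depends on the strategy and on the channels at $\theta=0$, but not on their derivatives. As in Ref.~\cite{zhouchen}, the parameters of interest and the cost matrix can therefore be chosen after the data are taken.

\subsection{Relaxing strategies to profiles}

\begin{definition}[Profile]
A profile $(\rho,w)$ consists of states $\rho_j$ on $\mH_j$ and real-linear maps $w_j$, from Hermitian operators on $\mH_j$ to a common space $\bR^M$, such that
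\begin{equation}\label{eq:profile}
w_j(\id)=0,\qquad |w_j(B)|^2\le\Tr(\rho_jB^2).
\end{equation}
Its information matrix is the quadratic form
\begin{equation}\label{eq:F}
F[\rho,w](v)=\min_{D_1,\ldots,D_N}\ \sum_j\|D_j\sqrt{\rho_j}\|_2^2+\Big|\sum_jw_j(\beta_j)\Big|^2,
\end{equation}
where the minimum is over lifts of $v$ and $\beta_j$ is the generator of $D_j$.
\end{definition}

The correlations $\langle w_j(B),w_{j'}(B')\rangle$ need not come from any quantum state. The next two propositions show that this relaxation loses only a constant.

\begin{proposition}\label{prop:upper}
For every strategy there is a profile with $J\preceq8F[\rho,w]$. For a parallel strategy with purified probe $\psi$, the profile can be chosen so that $|\sum_jw_j(B_j)|^2=\Var_\psi(\sum_jB_j)$ for all Hermitian $B_j$ on $\mH_j$.
\end{proposition}

\begin{proposition}\label{prop:lower}
Let $(\rho,w)$ be a profile in which every $\rho_j$ has full rank and every $w_j$ has rank at most $k$, where $k\ge1$. There is a local protocol with $\dim\mathcal A_j\le2d$ and
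\begin{equation}
F[\rho,w]\preceq(6k^2+48kr)\,I .
\end{equation}
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the profile of Proposition~\ref{prop:upper}. Set $\rho_j'=(8\rho_j+\id/d_j)/9$ and $w_j'=\sqrt{8/9}\,w_j$. This is a profile with full-rank states, and $J\preceq8F[\rho,w]\preceq9F[\rho',w']$. Apply Proposition~\ref{prop:lower} with $k=d^2$.
\end{proof}

Proposition~\ref{prop:upper} is a matrix version of known purification bounds~\cite{fujiwara,kurdzialek,wei,albarelli}, and is proved in Appx.~\ref{app:upper}. The substance of the theorem is Proposition~\ref{prop:lower}. We prove it after three lemmas.

\subsection{Logical qubits and their squeezing}

The first lemma concerns one sensor, so we drop its index. Building a code from the positive and negative parts of a traceless operator is an idea from Ref.~\cite{zzpj}, and the reduction to a dephased qubit follows Ref.~\cite{zhoujiang}. What we need is a nonperturbative error bound that holds for every direction and every lift.

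\begin{lemma}\label{lem:qubit}
Let $\rho$ be a full-rank state, let $C$ be traceless and Hermitian with $\|C\|_1\le1$, and let $\gamma\in[0,1]$. Suppose that
\begin{equation}\label{eq:leak}
|\Tr(CV^\dagger gV)|^2\le\gamma\Tr(\rho V^\dagger g^2V)\quad\text{for all Hermitian $g$ on $E$}.
\end{equation}
Then there are a qubit code in $\mH\otimes\mathbb C^{2d}$, a $\pm1$-valued observable $O$ on the output and ancilla, and a state $\bar\rho\succeq\rho/2$ with the following properties. The compression of $\mE_\theta^\dagger(O)$ to the code is
\begin{equation}\label{eq:logical}
\Re\xi(\theta)\,Y+\Im\xi(\theta)\,X,
\end{equation}
where $\xi:=\xi(0)$ is positive and $\xi^{-2}\le1+\gamma$. The response $s(v):=\Im(\partial_v\xi)/\xi$ satisfies, for every $v$ and every lift $D$ of $v$ with generator $\beta$,
\begin{equation}\label{eq:response}
|s(v)-\Tr(C\beta)|\le2.1\sqrt\gamma\,\|D\sqrt{\bar\rho}\|_2 .
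\end{equation}
\end{lemma}

\begin{proof}
Write $C=C_+-C_-$ with $C_\pm\succeq0$ and $\Tr C_\pm=c\le1/2$. Define the states
\begin{equation}
\rho^{(0)}=(1-c)\rho+C_+,\qquad\rho^{(1)}=(1-c)\rho+C_-,\qquad\bar\rho=(\rho^{(0)}+\rho^{(1)})/2 .
\end{equation}
All three dominate $\rho/2$. Let $\phi_b\in\mH\otimes\mathbb C^d$ purify $\rho^{(b)}$, and put $u_b=V\phi_b$. Let $\xi$ be the root fidelity between the marginals of $u_0$ and $u_1$ on $E$.

By the Fuchs--Caves theorem~\cite{fuchs}, some projective measurement $\{\Pi_x\}$ on $E$ has outcome distributions $p_0,p_1$ on these marginals with $\sum_x\sqrt{p_0(x)p_1(x)}=\xi$. Put $q(x)=\Tr(\rho V^\dagger\Pi_xV)$. This is positive, because $\rho$ has full rank and $V$ is minimal. Taking $g=\sum_x\Pi_x(p_0(x)-p_1(x))/q(x)$ in Eq.~(\ref{eq:leak}) gives $\sum_x(p_0-p_1)^2/q\le\gamma$. Since $p_0,p_1\ge q/2$,
\begin{equation}
2-2\xi=\sum_x\frac{(p_0-p_1)^2}{(\sqrt{p_0}+\sqrt{p_1})^2}\le\frac\gamma2 .
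\end{equation}
Thus $\xi\ge1-\gamma/4$. For $\gamma\le1$, this implies $\xi^{-2}\le1+\gamma$ and $\xi^{-1}-1\le\gamma/3$.

By Uhlmann's theorem~\cite{uhlmann}, there is a unitary $R$ on the output and $\mathbb C^d$ with $\langle u_0,Ru_1\rangle=\xi$. Hence $\|Ru_1-u_0\|\le\sqrt{\gamma/2}$. Take the codewords $\phi_b\otimes\ket b$ and the observable
\begin{equation}
O=-iR\otimes\ket0\!\bra1+iR^\dagger\otimes\ket1\!\bra0 .
\end{equation}
Then $O^2=\id$, and Eq.~(\ref{eq:logical}) holds with $\xi(\theta)=\langle\phi_0,\mE^\dagger_\theta(R)\phi_1\rangle$. By Eq.~(\ref{eq:lift}),
\begin{equation}
\partial_v\xi=\langle R^\dagger u_0,D\phi_1\rangle+\langle D\phi_0,Ru_1\rangle .
\end{equation}
Replacing $R^\dagger u_0$ by $u_1$ and $Ru_1$ by $u_0$ turns the right side into $-i\Tr(\rho^{(1)}\beta)+i\Tr(\rho^{(0)}\beta)=i\Tr(C\beta)$. We have $\|D\phi_0\|+\|D\phi_1\|\le2\|D\sqrt{\bar\rho}\|_2$. So the replacement changes the value by at most $\sqrt{2\gamma}\,\|D\sqrt{\bar\rho}\|_2$. Dividing $\partial_v\xi$ by $\xi$ changes it by at most $(2\gamma/3)\|D\sqrt{\bar\rho}\|_2$. Finally, $\sqrt2+2/3<2.1$.
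\end{proof}

The second lemma is a many-mode form of squeezing by nondemolition measurement~\cite{kuzmich}. Squeezing as a multi-parameter resource was studied in Ref.~\cite{gessner}.

\begin{lemma}\label{lem:squeeze}
Equip each sensor with a logical qubit as in Lemma~\ref{lem:qubit}, with data $\gamma_j,\xi_j,s_j$. Let $f_1,\ldots,f_N\in\bR^M$ be unit or zero vectors. There is a local protocol such that for all $v$ and all $\chi\in\bR^M$, with $a_j=\langle f_j,\chi\rangle$,
\begin{equation}
\Big(\sum_ja_js_j(v)\Big)^2\le3I(v)\Big(|\chi|^2+\sum_j\gamma_ja_j^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
Prepare the logical state $\ket+^{\otimes N}$ and apply the measurement with Kraus operators
\begin{equation}
K_z=(2\pi)^{-M/4}\exp\Big(-\tfrac14\Big|z-\sum_jY_jf_j\Big|^2\Big),\qquad z\in\bR^M .
\end{equation}
The result $z$ is the label, and the conditional state is the probe. Apply the sensors and measure each $O_j$, obtaining $o_j=\pm1$. Consider the statistic
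\begin{equation}
T=\sum_ja_jo_j/\xi_j-\langle\chi,z\rangle .
\end{equation}

At $\theta=0$, the operators $K_z$ and those in Eq.~(\ref{eq:logical}) are all diagonal in the logical $Y$ basis. The data are therefore distributed as follows. A string $y\in\{\pm1\}^N$ is uniform, and $z=\sum_jy_jf_j+\eta$ with $\eta$ standard Gaussian. Each $o_j$ is $y_j$ times an independent sign of mean $\xi_j$. Thus $T=\sum_ja_j(o_j/\xi_j-y_j)-\langle\chi,\eta\rangle$, and
\begin{equation}
\bE T^2=|\chi|^2+\sum_ja_j^2(\xi_j^{-2}-1)\le|\chi|^2+\sum_j\gamma_ja_j^2 .
\end{equation}

Averaging over $z$ multiplies the $(y,y')$ entry of the initial density matrix by $\exp(-|\sum_j(y_j-y'_j)f_j|^2/8)$. The averaged probe therefore has $\langle Y_j\rangle=0$ and $\langle X_j\rangle=e^{-|f_j|^2/2}$. The law of $z$ does not depend on $\theta$. Hence Eq.~(\ref{eq:logical}) gives $\partial_v\bE T=e^{-1/2}\sum_ja_js_j(v)$. Now apply Eq.~(\ref{eq:cr}) and $e<3$.
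\end{proof}

The third lemma handles incompatibility at a single sensor. It is a routine extension of Theorem~1 of Ref.~\cite{zhouchen}, proved in Appx.~\ref{app:single}.

\begin{lemma}\label{lem:single}
For every state of rank at most $r$, there is a POVM with $J\preceq7rI$ for every model passing through that state.
\end{lemma}

\subsection{Attaining the information of a profile}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\emph{Step 1: the protocols.} On Hermitian operators on $E_j$, define $\langle g,g'\rangle_j=\Re\Tr(\rho_jV_j^\dagger gg'V_j)$. This is an inner product, since $\rho_j$ has full rank and $V_j$ is minimal. For $\chi\in\bR^M$, define Hermitian operators $C_j[\chi]$ on $\mH_j$ and $h_j[\chi]$ on $E_j$ by
\begin{equation}\label{eq:dual}
\Tr(C_j[\chi]B)=\langle\chi,w_j(B)\rangle,\qquad\langle h_j[\chi],g\rangle_j=-\Tr(C_j[\chi]V_j^\dagger gV_j),
\end{equation}
for all Hermitian $B$ and $g$. Equation~(\ref{eq:profile}) and $(V_j^\dagger gV_j)^2\preceq V_j^\dagger g^2V_j$ give
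\begin{equation}\label{eq:dualbounds}
\Tr C_j[\chi]=0,\qquad\|C_j[\chi]\|_1\le|\chi|,\qquad\|h_j[\chi]\|_j\le|\chi| .
\end{equation}

The map $C_j[\cdot]$ has rank at most $k$, and $h_j[\cdot]$ vanishes on its kernel. By the singular value decomposition, the orthogonal complement of this kernel has an orthonormal basis $\{f_{jl}\}_l$ for which the $h_j[f_{jl}]$ are mutually orthogonal. Pad the basis with zero vectors so that $l=1,\ldots,k$. Put $C_{jl}=C_j[f_{jl}]$ and $\gamma_{jl}=\|h_j[f_{jl}]\|_j^2$. For every $\chi$, with $a_{jl}=\langle f_{jl},\chi\rangle$,
\begin{equation}\label{eq:expand}
C_j[\chi]=\sum_la_{jl}C_{jl},\qquad\|h_j[\chi]\|_j^2=\sum_l\gamma_{jl}a_{jl}^2 .
\end{equation}

By Eqs.~(\ref{eq:dual}) and (\ref{eq:dualbounds}), Lemma~\ref{lem:qubit} applies to $(\rho_j,C_{jl},\gamma_{jl})$. It gives a logical qubit, a response $s_{jl}$ and a state $\bar\rho_{jl}$. We use $k+1$ protocols, none of which depends on $v$.

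\begin{itemize}
\item For $l=1,\ldots,k$, protocol $l$ is that of Lemma~\ref{lem:squeeze}, for the $l$th logical qubits and the vectors $f_{1l},\ldots,f_{Nl}$.
\item Protocol $0$ probes each sensor separately with a purification of $\tilde\rho_j=\frac1k\sum_l\bar\rho_{jl}\succeq\rho_j/2$. Each output has rank at most $r$ and is measured as in Lemma~\ref{lem:single}.
\end{itemize}
Call their CFIMs $I_0,\ldots,I_k$.

\emph{Step 2: a dual expression for $F$.} Fix $v$. Let $D_j$ be the lift minimizing $\|D_j\sqrt{\rho_j}\|_2$, with generator $\beta_j$, and put $P=\sum_j\|D_j\sqrt{\rho_j}\|_2^2$. Minimality gives, for all Hermitian $h$,
\begin{equation}\label{eq:pyth}
\|(D_j-ihV_j)\sqrt{\rho_j}\|_2^2=\|D_j\sqrt{\rho_j}\|_2^2+\|h\|_j^2 .
\end{equation}
By Eq.~(\ref{eq:gauge}), $F(v)=P+G$, where
\begin{equation}
G=\min_{h_1,\ldots,h_N}\sum_j\|h_j\|_j^2+\Big|\sum_jw_j(\beta_j+V_j^\dagger h_jV_j)\Big|^2 .
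\end{equation}
Let $(h_j)$ be the minimizer, and set $\chi=\sum_jw_j(\beta_j+V_j^\dagger h_jV_j)$. Stationarity says exactly that $h_j=h_j[\chi]$. Taking the inner product of $\chi$ with its defining sum gives $|\chi|^2=\sum_j\Tr(C_j[\chi]\beta_j)-\sum_j\|h_j\|_j^2$. Therefore
\begin{equation}\label{eq:G}
G=|\chi|^2+\sum_{j,l}\gamma_{jl}a_{jl}^2=\sum_j\Tr(C_j[\chi]\beta_j).
\end{equation}

\emph{Step 3: changing the lift.} The error in Eq.~(\ref{eq:response}) is weighted by $\bar\rho_{jl}$, for which $D_j$ may be a poor lift. So let $\tilde D_j=D_j-ig_jV_j$ be the lift minimizing $\|\tilde D_j\sqrt{\tilde\rho_j}\|_2$, with generator $\tilde\beta_j=\beta_j+V_j^\dagger g_jV_j$. Put $\tilde P=\sum_j\|\tilde D_j\sqrt{\tilde\rho_j}\|_2^2$. Then
\begin{equation}\label{eq:Ptilde}
4\tilde P\le7rI_0(v),\qquad P+\sum_j\|g_j\|_j^2\le2\tilde P,\qquad\sum_{j,l}\|\tilde D_j\sqrt{\bar\rho_{jl}}\|_2^2=k\tilde P .
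\end{equation}
The first relation follows from Eq.~(\ref{eq:single}) and Lemma~\ref{lem:single}. The second follows from Eq.~(\ref{eq:pyth}) and $\rho_j\preceq2\tilde\rho_j$. The third is the definition of $\tilde\rho_j$.

\emph{Step 4: combining the bounds.} Using Eqs.~(\ref{eq:G}), (\ref{eq:dual}), (\ref{eq:expand}) and then (\ref{eq:response}),
\begin{align}
G&=\sum_{j,l}a_{jl}\Tr(C_{jl}\tilde\beta_j)+\sum_j\langle h_j,g_j\rangle_j\nonumber\\
&\le\sum_{l}\sum_ja_{jl}s_{jl}(v)+2.1\sum_{j,l}|a_{jl}|\sqrt{\gamma_{jl}}\,\|\tilde D_j\sqrt{\bar\rho_{jl}}\|_2+\sum_j\|h_j\|_j\|g_j\|_j\nonumber\\
&\le\sqrt G\,\Big(\sum_{l=1}^k\sqrt{3I_l(v)}+2.1\sqrt{k\tilde P}+\sqrt{2\tilde P}\Big).
\end{align}
The last line applies Lemma~\ref{lem:squeeze} to the first sum and Cauchy--Schwarz to the other two, with Eqs.~(\ref{eq:G}) and (\ref{eq:Ptilde}). Squaring gives $G\le6k\sum_{l\ge1}I_l(v)+25k\tilde P$. Adding $P\le2\tilde P$ and using $4\tilde P\le7rI_0(v)$, we obtain
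\begin{equation}
F(v)\le6k\sum_{l=1}^kI_l(v)+48kr\,I_0(v).
\end{equation}
This holds for every $v$, and the mixing rule completes the proof.
\end{proof}

\subsection{Computing the optimal precision}

Let $\mathcal C(W)$ be the infimum of the WMSE over all strategies and measurements. Let $\mathcal C_{\rm loc}(W)$ be the infimum over local protocols with $\dim\mathcal A_j\le2d$. Let $\mathcal C_*(W)$ be the infimum of $\Tr(WF[\rho,w]^{-1})$ over profiles. In each case, a singular information matrix is assigned infinite cost.

\begin{corollary}\label{cor:sdp}
$\mathcal C_*(W)$ is the value of a semidefinite program with matrices of size $O(m+N(d^2+r^2))$, and
\begin{equation}
\tfrac18\,\mathcal C_*(W)\le\mathcal C(W)\le\mathcal C_{\rm loc}(W)\le6d^2(d^2+8r)\,\mathcal C_*(W).
\end{equation}
\end{corollary}

\begin{proof}
The first inequality follows from Proposition~\ref{prop:upper}. The last follows from Proposition~\ref{prop:lower}, after making the $\rho_j$ full rank with arbitrarily small loss, as in the proof of Theorem~\ref{thm:main}.

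Fix a Hermitian basis $\{B_{ja}\}_a$ on each $\mH_j$, with $B_{j0}=\id$. The maps $w_j$ enter only through the Gram matrix $\Gamma\succeq0$ of the vectors $w_j(B_{ja})$. Equation~(\ref{eq:profile}) says that $\Gamma_{j0,j0}=0$ and that the $j$th diagonal block of $\Gamma$ is $\preceq[\Re\Tr(\rho_jB_{ja}B_{jb})]_{ab}$. Fix lifts linear in $v$. By Eq.~(\ref{eq:gauge}), the expression minimized in Eq.~(\ref{eq:F}) is a quadratic form in $(v,h_1,\ldots,h_N)$, whose matrix $\mathsf M(\rho,\Gamma)$ is linear in $(\rho,\Gamma)$. For a symmetric matrix $S$, $F\succeq S$ is equivalent to $\mathsf M\succeq S\oplus0$. Hence $\mathcal C_*(W)$ is the infimum of $\Tr(W\Sigma)$ over $(\rho,\Gamma,S,\Sigma)$, subject to the constraints above and
\begin{equation}
\mathsf M(\rho,\Gamma)\succeq S\oplus0,\qquad\begin{pmatrix}\Sigma&\id\\\id&S\end{pmatrix}\succeq0. \qedhere
\end{equation}
\end{proof}

Given a solution of the program, Step~1 constructs the protocol by linear algebra of polynomial size. The analysis of the squeezed runs uses only statistics linear in $(o,z)$. Generalized least squares on these data, together with the single-sensor scores of protocol $0$, therefore attains the guarantee. No many-body likelihood has to be evaluated.

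\section{Low-rank noise in any dimension}

The bounds of Ref.~\cite{zhouchen} depend on the rank of a state and not on its dimension. There is an analogue for networks, in which only the rank of \emph{one} sensor appears.

\begin{theorem}\label{thm:rank}
Consider any network of sensors with Kraus rank at most $r$. For every parallel strategy, with QFIM $J$, there is a local protocol with $\dim\mathcal A_j\le\max\{2d,d^2\}$ such that
\begin{equation}
I\succeq\frac{J}{2736\,r^4}.
\end{equation}
\end{theorem}

We split each generator into a part inside the Kraus span $\mathcal K_j=\{V_j^\dagger gV_j:g=g^\dagger\}$ and a part orthogonal to it. The first part has at most $r^2$ components, so Proposition~\ref{prop:lower} applies. The second part is made noiseless by a code whose logical space is all of $\mH_j$, so Theorem~\ref{thm:unitary} applies. The code comes from the following lemma, proved in Appx.~\ref{app:code}.

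\begin{lemma}\label{lem:code}
Let $\mathcal K$ be a real space of Hermitian operators that contains $\id$ and has dimension $q$. There is a state $\tau$ with the following property. Let $\rho\succeq\tau/3$ be a full-rank state, and let $Q$ be the orthogonal projection onto $\mathcal K$ for the inner product $\Re\Tr(\rho BB')$. Then there is a state $\varphi$ such that, for every $\lambda\ge\sqrt3\,q$, the complex-linear extension of
\begin{equation}
\Phi(B)=\frac{B-Q(B)}{\lambda}+\Tr(\varphi B)\,\id
\end{equation}
is unital and completely positive.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rank}]
Let $\psi$ and $(\rho,w)$ be as in Proposition~\ref{prop:upper}. Let $\tau_j$ be the state given by Lemma~\ref{lem:code} for $\mathcal K_j$. Set $\rho'_j=(\rho_j+\tau_j+\id/d_j)/3$ and $w'_j=w_j/\sqrt3$. This is a profile, and $J\preceq24F[\rho',w']$. Let $Q_j$ and $\Phi_j$ be the maps of Lemma~\ref{lem:code} for $\rho'_j$ and $\lambda=\sqrt3\,r^2$. The operator
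\begin{equation}
A(v)=\frac1\lambda\sum_j\big(\beta_j-Q_j(\beta_j)\big)
\end{equation}
does not depend on the lifts, by Eq.~(\ref{eq:gauge}). Splitting each $\beta_j$ in Eq.~(\ref{eq:F}) gives
\begin{equation}\label{eq:split}
F[\rho',w'](v)\le2F[\rho',w'Q](v)+2r^4\Var_\psi(A(v)).
\end{equation}
Each $Q_j$ fixes $\id$ and does not increase $\Tr(\rho_j'B^2)$. So $(\rho',w'Q)$ is a profile whose maps have rank at most $r^2$. Proposition~\ref{prop:lower} gives a local protocol with $F[\rho',w'Q]\preceq54r^4I'$.

For the other term, write $\Phi_j(B)=\Omega_j^\dagger(B\otimes\id)\Omega_j$ with an isometry $\Omega_j:\mH_j\to\mH_j\otimes\mathbb C^{d_j^2}$. We use $\Omega_j$ as an encoding. Since $\Phi_j$ maps $\mathcal K_j$ to multiples of $\id$, the Knill--Laflamme conditions hold~\cite{kl}. That is, $V_j\Omega_j=R_j(\id\otimes\ket{\eta_j})$, where $R_j$ is an isometry from $\mH_j\otimes S_j$ to the output and ancilla, and $\eta_j\in S_j\otimes E_j$ is a unit vector.

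The recovery tests for the range of $R_j$, applies $R_j^\dagger$ and discards $S_j$. If the test fails, it outputs a fixed state, and this branch does not contribute at first order in $\theta$. The recovered channel is the identity at $\theta=0$. Moreover,
\begin{equation}
(\id\otimes\bra{\eta_j})R_j^\dagger D_j\Omega_j=\Omega_j^\dagger V_j^\dagger D_j\Omega_j=-i\Phi_j(\beta_j),
\end{equation}
so by Eq.~(\ref{eq:lift}) its derivative is $-i[\Phi_j(\beta_j),\,\cdot\,]$. To first order, the logical network is therefore unitary, with generator $A(v)$ plus a scalar. The CFIM depends only on first-order data. Hence Eq.~(\ref{eq:var}) gives a local protocol with $\Var_\psi(A(v))\le3I''(v)$.

Inserting both bounds in Eq.~(\ref{eq:split}) gives $J\preceq24(108r^4I'+6r^4I'')$. The mixing rule completes the proof.
\end{proof}

\section{Examples}

We give one application, and then three examples that delimit the theorems.

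\subsection{Field Estimation under Dephasing}

Let sensor $j$ be a qubit that undergoes $e^{-i\theta_jZ}$ and a phase flip with probability $p_j\in(0,1/2)$. Put $\nu_j=4p_j(1-p_j)/(1-2p_j)^2$. For every $N$ and every cost matrix,
\begin{equation}\label{eq:dephasing}
\mathcal C(W)\asymp\mathcal C_{\rm loc}(W)\asymp\sum_j\nu_jW_{jj}+\inf_{\Gamma\succ0,\ \Gamma_{jj}\le1}\Tr(W\Gamma^{-1}),
\end{equation}
where $\asymp$ hides universal constants. So the optimal error is the sum of a noise floor and a noiseless design cost.

To see this, take $V_j=\sqrt{1-p_j}\,\id\otimes\ket0+\sqrt{p_j}\,Z\otimes\ket1$. All generators lie in the span of $\id$ and $Z$. Thus $w$ enters only through the Gram matrix $\Gamma$ of the vectors $w_j(Z)$, which has $\Gamma_{jj}\le1$. Every such $\Gamma$ is compatible with $\rho_j=\id/2$. Since $\rho_j\preceq\id$ always, fixing $\rho_j=\id/2$ loses at most a factor $2$.

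For the lift $D_j=-iv_jV_jZ-ihV_j$, set $t_j=-2\sqrt{p_j(1-p_j)}\Re h_{01}$. Then $\beta_j=(v_j-t_j)Z$ up to a scalar. Minimizing over the other components of $h$ gives $\|D_j\sqrt{\rho_j}\|_2^2=(v_j-t_j)^2+t_j^2/\nu_j$. Therefore
\begin{equation}
F(v)=\min_t\ (v-t)^T(\id+\Gamma)(v-t)+\sum_j\frac{t_j^2}{\nu_j},\qquad F^{-1}=(\id+\Gamma)^{-1}+\diag(\nu).
\end{equation}
The matrix $(\id+\Gamma)/2$ is again feasible, so dropping $\id$ changes the infimum by at most a factor $2$. Equation~(\ref{eq:dephasing}) now follows from Corollary~\ref{cor:sdp}.

For one linear function, $W=aa^T$, the right side is $\sum_j\nu_ja_j^2+\max_ja_j^2$. The second term is the noiseless scaling of Ref.~\cite{eldredge}. Next let $\nu_j=\nu$, and let $W$ be a rank-$K$ projector with constant diagonal, as for a band of $K$ Fourier modes. Cauchy--Schwarz gives $\Tr(W\Gamma^{-1})\ge K^2/N$, and this is approached as $\Gamma\to(N/K)W$. All $K$ modes can thus be estimated together, with optimal variance of order $\nu+K/N$ per mode.

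\subsection{Limits of the Theorems}\label{sec:limits}

\emph{The probe must be changed.} Take $N=2n$ qubit sensors. The first $n$ apply $e^{-i\theta_jZ}$, and the others reset their input. On the first $n$ qubits, let $c_j=Z_1\cdots Z_{j-1}X_j$ and $c_j'=Z_1\cdots Z_{j-1}Y_j$. These $2n$ operators anticommute pairwise. Let the probe purify
\begin{equation}
\omega=2^{-n}\Big(\id+\frac1{2\sqrt n}\sum_jc_j\Big)\succeq2^{-n-1}\id .
\end{equation}
Then $\partial_j\omega=2^{-n}c_j'/\sqrt n$ and $L_j=c'_j/\sqrt n$, so $J=\id/n$. Every $M_x\succeq0$ satisfies $\sum_j(\Tr M_xc'_j)^2\le(\Tr M_x)^2$. Hence every POVM has $\Tr I\le2/n$, while $\Tr J=1$. For this probe, even entangled measurements have overhead at least $N/4$. Theorem~\ref{thm:main} attains the same matrix $J$, up to a constant, with other probes.

\emph{The overhead must grow with $r$.} Take one sensor with $d=1$ that outputs an $r$-dimensional state near $\id/r$, with all $r^2-1$ parameters unknown. The Gill--Massar bound forces an overhead of at least $r+1$.

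\emph{Against adaptive strategies, it must grow with $d$.} This is the separation of Ref.~\cite{yuan}. Let every sensor be $\exp(-i\sum_a\theta_aP_a)$, where the $P_a$ are the $d^2-1$ nontrivial Pauli operators, so that $r=1$. Applying the sensors in sequence to half of a maximally entangled state gives $\Tr J=4N^2(d^2-1)$. Since $\sum_aP_a\otimes P_a\preceq(d-1)\id$, parallel strategies have $\Tr J\le4N(d^2-1)+4N^2(d-1)$. The ratio of these two expressions tends to $d+1$. So Theorem~\ref{thm:rank} does not extend to all strategies.

\section{Conclusions and outlook}

For independent noisy sensors of bounded dimension, entanglement is needed only in the preparation of the probe, up to a constant factor. This holds for any number of sensors and parameters. Product probes and conditional squeezing form a near-optimal family of protocols, and a near-optimal member is found by a semidefinite program of polynomial size.

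Several questions remain. We have not optimized the constants, and the best overhead in Theorem~\ref{thm:rank} is only known to lie between $r+1$ and $O(r^4)$. The noisy protocols assume ideal preparation, ideal readout and small noiseless ancillas, and it would be useful to know when these can be relaxed. Noise that is correlated across many sensors is not covered. Finally, our statements concern local estimation, where the WMSE is attained over many repetitions. Single-shot and Bayesian versions are open.

\appendix

\section{Lifts and the purification bound}\label{app:lifts}

Write the Choi operator at $\theta=0$ as $KK^\dagger$, where the columns of $K$ are the vectorized Kraus operators. They are linearly independent by minimality. Let $\Pi$ project onto the range of $K$, and let $\Delta$ be the derivative of the Choi operator along $v$. A lift corresponds to a solution $\dot K$ of $\dot KK^\dagger+K\dot K^\dagger=\Delta$.

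Positivity on both sides of $\theta=0$ forces $(\id-\Pi)\Delta(\id-\Pi)=0$. Hence $\dot K=(\id-\Pi/2)\Delta K(K^\dagger K)^{-1}$ is a solution, and it is linear in $v$. If $\dot KK^\dagger+K\dot K^\dagger=0$, then $\dot K=KT$ with $T=-\dot K^\dagger K(K^\dagger K)^{-1}$. Substituting back gives $T+T^\dagger=0$. This proves Eq.~(\ref{eq:gauge}).

Suppose $\omega=\Tr_E\ket u\!\bra u$ and $\partial_v\omega=\Tr_E(\ket{\dot u}\!\bra u+\ket u\!\bra{\dot u})$. Then $J(v)=2\Re\langle Lu,\dot u\rangle\le2\sqrt{J(v)}\,\|\dot u\|$, so
\begin{equation}\label{eq:purif}
J(v)\le4\|\dot u\|^2,
\end{equation}
with equality for the admissible choice $\dot u=Lu/2$. When $u$ is the vectorization of $V_j\sqrt\rho$ and $\rho$ is invertible, the admissible $\dot u$ are exactly the vectorizations of $D_j\sqrt\rho$ for lifts $D_j$. This proves Eq.~(\ref{eq:single}).

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

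Let $t(\Lambda_1,\ldots,\Lambda_N)$ be the trace of the strategy's output on linear maps $\Lambda_j$. It is multilinear and equals $1$ on channels. The complex affine hull of the channels is the set of trace-preserving maps, so $t=1$ on those as well. A trace-annihilating map is a difference of two trace-preserving maps. This has two consequences.

(a) If some slots hold trace-annihilating maps and all other slots hold channels, then $t=0$.

(b) Fill every slot $j'\neq j$ with $\mE_{j',0}$. By (a), $t$ depends on $\Lambda_j$ only through the operator $H$ defined by $\Tr\Lambda_j(B)=\Tr(HB)$. So $t=\Tr(\rho_jH)$ for some $\rho_j$. Positivity and normalization make $\rho_j$ a state.

Dilate the strategy, and feed it the vectorized isometries $V_j$ in place of the Choi operators. This gives a purification $\Psi$ of the output that is multilinear in $V_1,\ldots,V_N$. Let $\Psi_j(T)$ be the same vector with $V_j$ replaced by $T$. Inner products of such vectors are values of $t$, with maps $B\mapsto\Tr_{E_j}(TBT'^\dagger)$ in the slots. By (b),
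\begin{equation}\label{eq:slot}
\langle\Psi_j(T'),\Psi_j(T)\rangle=\Tr(\rho_jT'^\dagger T).
\end{equation}
Define $w_j(B)=\Psi_j(V_jB)-\Tr(\rho_jB)\Psi$, regarded as a real vector. By Eq.~(\ref{eq:slot}), $|w_j(B)|^2=\Var_{\rho_j}(B)$. So $(\rho,w)$ is a profile.

Take any lifts of $v$, and write $D_j=D_j^\perp-iV_j\beta_j$, where $V_j^\dagger D_j^\perp=0$. The vector
\begin{equation}
\dot\Psi=\sum_j\Psi_j(D_j^\perp)-i\sum_jw_j(\beta_j)
\end{equation}
differs from $\sum_j\Psi_j(D_j)$ by a real multiple of $i\Psi$. It is therefore admissible in Eq.~(\ref{eq:purif}). For $j\ne j'$, the inner product of $\Psi_j(D_j^\perp)$ and $\Psi_{j'}(D_{j'}^\perp)$ has trace-annihilating maps in slots $j$ and $j'$, so it vanishes by (a). Hence
\begin{equation}
J(v)\le4\|\dot\Psi\|^2\le8\sum_j\|D_j^\perp\sqrt{\rho_j}\|_2^2+8\Big|\sum_jw_j(\beta_j)\Big|^2 .
\end{equation}
Now use $\|D_j^\perp\sqrt{\rho_j}\|_2\le\|D_j\sqrt{\rho_j}\|_2$ and minimize over lifts. For a parallel strategy, $\Psi=(\bigotimes_jV_j)\psi$, and the formula for $|\sum_jw_j(B_j)|^2$ follows. \qed

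\section{Proof of Lemma~\ref{lem:single}}\label{app:single}

We may assume the rank is exactly $r$. Write $\omega=\sum_{a=1}^r\lambda_a\ket a\!\bra a$ and $\Delta=\partial_v\omega$. Let $\Pi_\perp$ project onto $\ker\omega$, so that $\Pi_\perp\Delta\Pi_\perp=0$. Then
\begin{equation}
J(v)=\sum_a\frac{\Delta_{aa}^2}{\lambda_a}+\sum_{a<b}\frac{4|\Delta_{ab}|^2}{\lambda_a+\lambda_b}+\sum_a\frac{4\|\Pi_\perp\Delta\ket a\|^2}{\lambda_a}.
\end{equation}
We use three kinds of measurement. Each is completed to a POVM arbitrarily, which can only add information.

First, measuring in the eigenbasis recovers the first sum.

Second, we measure along matchings, as in Ref.~\cite{flammia}. For each residue $c$ modulo $r$, the pairs $a<b$ with $a+b\equiv c$ are disjoint. On each such pair, use the four rank-one elements given by the vectors $(\ket a+i^t\ket b)/2$, $t=0,1,2,3$. Each outcome has probability $(\lambda_a+\lambda_b)/4$ and derivative $(\Delta_{aa}+\Delta_{bb}+2\Re[i^t\Delta_{ab}])/4$. The pair therefore contributes at least $2|\Delta_{ab}|^2/(\lambda_a+\lambda_b)$. These $r$ POVMs together recover half of the second sum.

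Third, for each $a$, measure a $3$-design on the span of $\ket a$ and $\ker\omega$. To first order, the state compressed to this space is $\lambda_a(\theta)$ times a pure state, whose derivative is $(\Pi_\perp\Delta\ket a\!\bra a+\text{h.c.})/\lambda_a$. By the chain rule for Fisher information and Theorem~1 of Ref.~\cite{zhouchen}, this recovers a quarter of term $a$ in the third sum.

The mixing rule gives the overhead $1+2r+4r\le7r$. \qed

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

We choose $\tau$ by the Kiefer--Wolfowitz argument~\cite{kw}. Among all states, let $\tau$ maximize the determinant of the form $\Re\Tr(\tau BB')$ on $\mathcal K$. The maximum is positive. Let $\{K_l\}_{l=1}^q$ be any orthonormal basis for this form. The derivative of the log-determinant from $\tau$ towards a state $\omega$ is $\Tr(\omega\sum_lK_l^2)-q$, which must be nonpositive. Hence $\sum_lK_l^2\preceq q\id$.

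Choose this basis to be orthogonal for $\rho$ as well, and rescale it to be orthonormal for $\rho$. Since $\rho\succeq\tau/3$, the rescaled basis satisfies
\begin{equation}
\sum_lK_l^2\preceq3q\,\id,\qquad Q(B)=\frac12\sum_lK_l\Tr(\{\rho,K_l\}B).
\end{equation}
Define the state $\varphi=\frac12(\rho+\frac1q\sum_lK_l\rho K_l)$. The map $\Phi$ is unital because $Q(\id)=\id$. Since $B\mapsto B/\lambda$ is completely positive, it remains to show that $B\mapsto\lambda\Tr(\varphi B)\id-Q(B)$ is too. The transpose of its Choi operator is
\begin{equation}\label{eq:choi}
\lambda\,\id\otimes\varphi-\tfrac12(RS+SR^\dagger),\qquad R=\sum_lK_l^T\otimes K_l\sqrt\rho,\quad S=\id\otimes\sqrt\rho .
\end{equation}
The operator $R$ is the product of the row $(\id\otimes K_l\sqrt\rho)_l$ and the column $(K_l^T\otimes\id)_l$. The column has squared norm at most $3q$. Therefore $RR^\dagger\preceq3q\,\id\otimes\sum_lK_l\rho K_l$. With $t=\sqrt3\,q$,
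\begin{equation}
\tfrac12(RS+SR^\dagger)\preceq\tfrac12\big(tS^2+RR^\dagger/t\big)\preceq\sqrt3\,q\;\id\otimes\varphi .
\end{equation}
So the operator in Eq.~(\ref{eq:choi}) is positive semidefinite. \qed

\end{document}
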